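\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\seg}{\mathrm{seg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Efficient Learning of Markov $k$-Tree Topology\\ from Corrupted Data on an Arbitrary System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding et al.\ (2018) showed that, for every fixed $k$, the Markov backbone $k$-tree of minimum information loss $\OPT$ for a given distribution can be computed in polynomial time from exact marginals. We extend their theorem to samples of which an adversary has replaced an $\eta$ fraction. The distribution need not be close to any Markov $k$-tree. If its marginals of order $\max\{k+1,2k-2\}$ are bounded away from zero, a polynomial algorithm finds a Markov backbone $k$-tree with loss at most $(1+O(\sqrt\eta))\,\OPT+O(\sqrt\eta)$ plus sampling error, where the constants do not depend on the number $n$ of variables. For $\OPT\ge1$ its excess loss is $O(\min\{\sqrt\eta\,\OPT,\ \eta\sqrt{n\,\OPT}\})$, and we prove that this rate is optimal for every $k\ge2$, whatever the running time. For $k\geq 3$ the order $2k-2$ cannot be lowered.
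\end{abstract}

\section{Introduction}

A joint distribution $P$ of $n$ discrete random variables is usually too large to store, and one replaces it with a Markov network $Q$ of simple topology. The cost of the replacement is the information loss $D(P\|Q)$, the Kullback--Leibler divergence. Two questions then arise: which topology makes the loss smallest, and how can it be found from the available observations?

Chow and Liu \cite{CL} answered both questions for trees, and the sample complexity of their method was studied in \cite{BGPV}. For tree width $k\ge2$ the optimization is NP-hard \cite{KS,Srebro}. Ding et al.\ \cite{Ding} restored tractability by requiring the $k$-tree to contain the \emph{backbone}, the path through the variables in their given order. Their main algorithmic theorem finds the optimal Markov backbone $k$-tree in time $O(n^{k+1})$. Dastjerdi and Cai \cite{DC} obtained the same bound for further classes of retained subgraphs. These results apply to every $P$, however large its minimum loss $\OPT$, but they need accurate marginals. Suppose that $P$ is uniform on $\{0,1\}^n$ and an $\eta$ fraction of a large sample is replaced by $(1,\dots,1)$. Each fitted probability of a $1$ given all-one parents then exceeds $1/2$ by about $\eta/2$ or more. The fitted network has loss $\Omega(\eta^2n)$, although $\OPT=0$.

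Efficient estimators whose error under such corruption does not grow with $n$ originate in \cite{DKKLMS,LRV}. Cheng et al.\ \cite{CDKS} gave one for Bayesian networks with a known graph and probabilities bounded away from zero; see also \cite{ChengLin}. Diakonikolas et al.\ \cite{DKSS} treated Ising models under Dobrushin's condition. Boix-Adser\`a, Bresler and Koehler \cite{BBK} learned tree Ising models of unknown topology, with error measured on small marginals. These guarantees concern distributions that lie in or near the model class. They do not address the problem of \cite{CL,Ding}, where $P$ may be far from every model and the task is to find the best one.

In this paper, we prove the theorem of Ding et al.\ for corrupted data. First, we show that the log-likelihood ratio of two Markov $k$-trees is, up to a small remainder, a short combination of functions that depend on only one of them. Second, we use this to remove harmful samples without knowing the optimal topology. Let $P$ be any distribution whose marginals of order $\max\{k+1,2k-2\}$ are bounded away from zero. From $N$ corrupted samples we compute in polynomial time a Markov backbone $k$-tree $Q$ with
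\[
D(P\|Q)\le(1+C\sqrt\eta)\,\OPT+C\sqrt\eta+Cn\sqrt{(\log n)/N},
\]
where $C$ does not depend on $n$, $N$ or $\eta$. Theorem~\ref{main} gives a finer bound. For $\eta=0$ our algorithm is that of \cite{Ding}. Third, we show that the finer bound is optimal when $\OPT\ge1$ and $k\geq2$, and that the order $2k-2$ is optimal when $k\ge3$. With order $2k$, the algorithm applies to every family of $k$-trees over which the clean problem is tractable, including those of \cite{CL,DC}.

Several of our tools come from earlier work. Deleting samples according to a second-moment test is the filtering method of \cite{DKKLMS}; see \cite{DK} for randomized versions. Residuals of degree one are used in \cite{CDKS}. Our semidefinite program is modeled on the sparse PCA relaxation \cite{AGJL}, which was brought to robust estimation in \cite{BDLS}. Comparing two models in a common order is an idea of Daskalakis and Pan \cite{DP}, who did so for trees.

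The paper proceeds as follows. Section 2 defines the models and the corruption. Section 3 proves the decomposition of the log-likelihood ratio. Section 4 gives the algorithm and the lower bounds. Section 5 has concluding remarks, and two combinatorial proofs are in the appendices.

\section{Markov $k$-Trees and Corrupted Data}

The variables $x_v$ are indexed by $V=\{1,\dots,n\}$ and take values in a finite alphabet $\Sigma$. We assume $n>k$ and write $x_S$ for the restriction of $x$ to $S$. Logarithms are natural. The letter $C$ denotes constants, not always the same, that depend only on $k$, $|\Sigma|$ and the parameters $\alpha,\gamma$ introduced below.

\subsection{$k$-Trees and Perfect Orders}

\begin{definition}\rm
A linear order of the vertices of a graph is \emph{perfect of width $K$} if, for every $v$, the set $\pi(v)$ of earlier neighbors of $v$, its \emph{parents}, is a clique of size at most $K$. A graph is a \emph{$k$-tree} if it has a perfect order in which the $i$th vertex has $\min\{i-1,k\}$ parents. We fix one such \emph{creation order} for each $k$-tree. A $k$-tree on $V$ is a \emph{backbone $k$-tree} if it contains all edges $\{i,i+1\}$.
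\end{definition}

Given a perfect order, put $B_v=\pi(v)\cup\{v\}$. Linking each vertex that has parents to its latest parent $p(v)$ gives a rooted forest $T$, which is a tree in the case of a $k$-tree. Let $T_v$ be the subtree rooted at $v$. Iterating the inclusion $\pi(v)\subseteq B_{p(v)}$ gives the following property.
\begin{itemize}
\item[(T)] Every parent $y$ of a vertex $z$ is an ancestor of $z$ in $T$, and $y\in B_u$ for all $u$ on the path of $T$ from $y$ to $z$.
\end{itemize}
In particular, $\pi(v)$ separates $T_v$ from all other vertices. We direct edges from earlier to later vertices and let $\dist(u,w)$ be the length of a shortest directed path from $u$ to $w$, or $\infty$ if there is none. The next bound and its proof are due to Grohe et al.\ \cite{Grohe}.

\begin{lemma}\label{count}
In a perfect order of width $K$, for any $w$, at most $\binom{d+K}{K}$ vertices $z$ satisfy $\dist(z,w)\le d$. Hence $\sum_z\rho^{\dist(z,w)}$ is bounded in terms of $K$ and $\rho$, for every $0<\rho<1$.
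\end{lemma}

\begin{proof}
We use induction on $d+K$. The claim is clear if $d=0$ or $\pi(w)=\emptyset$. Otherwise let $u$ be the earliest parent of $w$. The vertices later than $u$ that reach $w$ all have $u$ as a parent, by (T). They induce a graph of width at most $K-1$ and so contribute at most $\binom{d+K-1}{K-1}$.

Now take a directed path of length at most $d$ to $w$ from a vertex $z$ not later than $u$. Its last vertex $y$ not later than $u$ lies in $B_u$, by (T). Either $y=u$, or $y\notin\pi(w)$ and at least two steps remain. In both cases $\dist(z,u)\le d-1$. Such $z$ contribute at most $\binom{d-1+K}{K}$.
\end{proof}

Let $\sigma$ be an arbitrary order of $V$ and $G$ a graph on $V$. Let $U_v$ be the component of $v$ in the subgraph induced by $v$ and the later vertices, and let $\partial_v$ be the set of outside neighbors of $U_v$. All of these precede $v$. Joining each $v$ to $\partial_v$ gives a supergraph $G^\sigma$ of $G$. If $u\in\partial_v$ then $U_v\subseteq U_u$. It follows that $\partial_v$ is a clique of $G^\sigma$, so $\sigma$ is a perfect order of $G^\sigma$ with parent sets $\partial_v$. From now on,
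\[K=40(k+1).\]

\begin{lemma}\label{common}
For any two $k$-trees $G,G'$ on $V$ there is an order $\sigma$ in which the sets $\partial_v$ for $G$ and $\partial'_v$ for $G'$ all have size at most $K$.
\end{lemma}

The proof is in Appendix A.

\subsection{Relative Entropy and Optimal Models}

Let $D(P\|Q)=\E_P\log(P/Q)$. We use two standard inequalities \cite{BLM}. The first is the variational bound
\begin{equation}\label{DV}
\E_Pf\le D(P\|Q)+\log\E_Qe^f .
\end{equation}
The second combines the chain rule with Pinsker's inequality. In any order, with $x_{<v}$ denoting the variables before $v$,
\begin{equation}\label{chain}
\sum_v\E_P\big\|P(x_v=\cdot\mid x_{<v})-Q(x_v=\cdot\mid x_{<v})\big\|_1^2\le2D(P\|Q).
\end{equation}

\begin{definition}\rm
A \emph{model} on a graph with a perfect order is a distribution of the form $Q(x)=\prod_vQ(x_v\mid x_{\pi(v)})$. It is \emph{$\gamma$-balanced} if all these conditional probabilities are at least $\gamma$. A model on a $k$-tree is a \emph{Markov $k$-tree}.
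\end{definition}

Suppose that variables are generated one at a time with all conditional probabilities at least $\gamma$. Then every assignment to $s$ of them has probability at least $\gamma^s$. This remains true after conditioning on an initial segment disjoint from them.

Let $Q$ be a $\gamma$-balanced model on $G$, and let $\sigma$ be as in Lemma~\ref{common}. By the global Markov property, in the order $\sigma$,
\begin{equation}\label{reorder}
Q(x_v\mid x_{<v})=Q(x_v\mid x_{\partial_v})\ge\gamma_1:=\gamma^{K+1}.
\end{equation}
So $Q$ is also a $\gamma_1$-balanced model on $G^\sigma$.

\begin{lemma}\label{decay}
Let $Q$ be a $\gamma$-balanced model for a perfect order of width $K$. Let $A$ be an initial segment, $u\in A$, and $f$ a function of $x_W$ with $|f|\le1$. Let $d_w$ be the least length of a directed path from $u$ to $w$ that meets $A$ only in $u$. Then changing $x_u$ changes $\E_Q[f\mid x_A]$ by at most $C\sum_{w\in W}\rho^{d_w}$, where $\rho<1$ depends only on $K$ and $\gamma$.
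\end{lemma}

\begin{proof}
Generate the variables outside $A$ from both assignments to $A$, using the same randomness. With probability $\gamma$ a vertex is \emph{reset} and receives a fixed symbol. Otherwise it is drawn from the remaining part of its conditional law. The two runs can differ at $w$ only if there is a directed path from $u$ to $w$ whose vertices after $u$ are outside $A$ and not reset.

Explore backwards from the active set $\{w\}$. While the latest active vertex $v$ is outside $A$, remove it, and activate $\pi(v)$ unless $v$ is reset. By induction the active set is a clique, and after this step it is contained in $\pi(v)$. No vertex is examined twice, and $K$ consecutive resets end the exploration. Thus it lasts $d\geq1$ or more steps with probability at most $(1-\gamma^K)^{\lfloor(d-1)/K\rfloor}$. A path as above forces at least $d_w$ steps. A union bound over $W$ completes the proof.
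\end{proof}

Let $P_G$ be the model on $G$ whose conditional probabilities are those of $P$. Our starting point is the following result; its first part is also in \cite{Srebro}.

\begin{theorem}[Ding et al.\ {\cite[Theorems 3 and 6]{Ding}}]\label{source}
Among models $Q$ on a $k$-tree $G$, the loss $D(P\|Q)$ is minimized by $P_G$, and
\[D(P\|P_G)=\sum_vH(x_v\mid x_{\pi(v)})-H(x),\]
where $H$ is entropy under $P$. Given the entropies of all sets of at most $k+1$ variables, a backbone $k$-tree minimizing this loss can be found in time $O(n^{k+1})$.
\end{theorem}

The algorithm is only sketched in \cite{Ding}, so Appendix B gives the details. We fix a family $\cG$ of $k$-trees on $V$ and put $\OPT=\min_{G\in\cG}D(P\|P_G)$. We call $\cG$ \emph{tractable} if, for the empirical distribution of a list of points, a minimizer can be found in polynomial time. Backbone $k$-trees are tractable by Theorem~\ref{source}.

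\subsection{Corrupted Samples}

\begin{definition}\rm
An \emph{$\eta$-corrupted sample} of size $N$ is formed by drawing $N$ independent points from $P$, after which an adversary inspects them and replaces at most $\eta N$ by arbitrary points.
\end{definition}

\begin{definition}\rm
A distribution is \emph{$(\nu,\alpha)$-nondegenerate} if every assignment to at most $\nu$ variables has probability at least $\alpha$.
\end{definition}

For example, take any distribution and replace each variable independently, with probability $\beta$, by a uniform symbol. The result is $(\nu,(\beta/|\Sigma|)^\nu)$-nondegenerate. Throughout, we set
\[
h=\begin{cases}k-1&\text{if $\cG$ consists of backbone $k$-trees,}\\ k&\text{otherwise,}\end{cases}
\qquad \nu=\max\{k+1,2h\}.
\]

\section{Model Comparison}

In this section, $P$ is $(\nu,\alpha)$-nondegenerate, $Q$ and $Q'$ are $\gamma$-balanced models on $G,G'\in\cG$, and
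\[\Lambda=D(P\|Q)+D(P\|Q').\]
The symbols $\pi$, $B_v$ and $T$ refer to the creation order of $G$. We fix $\sigma$ as in Lemma~\ref{common}, and $x_{<v}$ refers to $\sigma$. Let $S_v=\partial_v\cup\partial'_v$. Let $q_v(x)$ and $q'_v(x)$ be the conditional laws of $x_v$ given $x_{<v}$ under $Q$ and $Q'$. They depend only on $x_{\partial_v}$ and $x_{\partial'_v}$, respectively.

\subsection{Conditional Probabilities of Two Models}

By (\ref{chain}) and the triangle inequality,
\begin{equation}\label{average}
\sum_v\E_P\|q_v-q'_v\|_1^2\le4\Lambda .
\end{equation}
We need the same bound with maxima in place of expectations. This is not immediate, because $S_v$ may have more than $\nu$ elements. The next lemma shows that, within a small set $R$, only $h$ variables matter to a typical $q_v$.

\begin{lemma}\label{few}
For every $R\subseteq V$ there are sets $A_v\subseteq R$ with $|A_v|\le h$, and numbers $e_v$ with $\sum_ve_v^2\le C|R|$, such that $\|q_v(x)-q_v(x')\|_1\le e_v$ whenever $x$ and $x'$ differ only on $R\setminus A_v$.
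\end{lemma}

\begin{proof}
Let $\bar R=\bigcup_{w\in R}B_w$. In the backbone case, add to $\bar R$ every $u$ such that $\pi(u)$ is a $k$-subset of $R$. Each such parent set $S$ lies in $B_w$ for some $w\in R$. The vertices with parent set $S$ lie in distinct components of $G-S$, and the backbone allows at most $k+1$ components. So $|\bar R|\le C|R|$ in both cases.

For $v\in\bar R$ take $A_v=\emptyset$ and $e_v=2$. For $v\notin\bar R$, let $U$ be its component in $G-\bar R$, and let $u_0$ be the first vertex of $U$ in the creation order. Then $U\subseteq T_{u_0}$. Put $A_v=\pi(u_0)\cap R$. Since $u_0\notin\bar R$, we have $|A_v|\le h$.

Let $\bar U=\bigcup_{u\in U}B_u$. We claim that $\bar U\cap R\subseteq A_v$. Let $w\in R$ be a parent of $u\in U$. If $w$ were in $T_{u_0}$, then $\pi(w)\subseteq\bar R$ would separate $u$ from $u_0$, which is impossible. So $w$ is a proper ancestor of $u_0$, and $w\in\pi(u_0)$ by (T).

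Consider the two distributions
\[
Q_1(x)=|\Sigma|^{-|\bar R|}\prod_{u\notin\bar R}Q(x_u\mid x_{\pi(u)}),\qquad
Q_2(x)=|\Sigma|^{-|\bar R|}\prod_{u\notin\bar R}Q(x_u\mid x_{\partial_u}).
\]
Each is pointwise within a factor $C^{|\bar R|}$ of $Q$, so $D(Q_1\|Q_2)\le C|R|$. Let $\tilde q_v$ be the law of $x_v$ under $Q_1$ given $x_{\bar R}$ and $x_{<v}$. Apply (\ref{chain}) with $\bar R$ first and the other vertices in the order $\sigma$. This gives
\[\sum_{v\notin\bar R}\E_{Q_1}\|\tilde q_v-q_v\|_1^2\le C|R|.\]

Under $Q_1$ the components of $G-\bar R$ are independent given $x_{\bar R}$, and $\tilde q_v$ is a function of $x_{\bar U}$. Moreover, $Q_1$ can be generated in the order $\bar U\setminus U$, then $U$, then the rest of $\bar R$, then all other vertices, with conditional probabilities at least $\gamma$.

Let $a,a'$ be assignments to $\partial_v$ that differ only on $R\setminus A_v$. By the claim they agree on $\partial_v\cap\bar U$, and $x$ agrees with them there with probability at least $\gamma^K$. Given any such $x_{\bar U}$, the law $\tilde q_v$ is fixed, and each of $a,a'$ occurs with probability at least $\gamma^K$. Therefore
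\[
\|q_v(a)-q_v(a')\|_1^2\le2\gamma^{-2K}\,\E_{Q_1}\|\tilde q_v-q_v\|_1^2 .
\]
Take $e_v^2$ to be the right-hand side.
\end{proof}

\begin{lemma}\label{max}
Let $t_v=\max_x\|q_v(x)-q'_v(x)\|_1$. Then $\sum_vt_v^2\le C\Lambda$.
\end{lemma}

\begin{proof}
For $R\subseteq V$, the distribution $Q^R(x)=|\Sigma|^{-|R|}\prod_{u\notin R}Q(x_u\mid x_{\partial_u})$ satisfies $D(P\|Q^R)\le\Lambda+|R|\log|\Sigma|$. For $u\notin R$, let $F_u$ be the event that some symbol has probability below $\gamma_1/2$ under $P(x_u=\cdot\mid x_R,x_{<u})$. By (\ref{chain}) and (\ref{reorder}), $\sum_uP(F_u)\le C(\Lambda+|R|)$. Put
\[
\beta=\frac{\alpha(\gamma_1/2)^{2K}}{4K},\qquad R^+=R\cup\{u\notin R:P(F_u)>\beta\}.
\]
Then $|R^+|\le C(\Lambda+|R|)$.

Prescribe values for at most $2h$ variables in $R$ and at most $2K$ variables outside $R^+$. The conditions on $R$ hold with probability at least $\alpha$. Impose the others one at a time in the order $\sigma$. Each turns a probability $p$ into at least $(\gamma_1/2)p-\beta$. So all conditions hold together with probability at least
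\begin{equation}\label{likely}
\alpha(\gamma_1/2)^{2K}-2K\beta=2K\beta .
\end{equation}

Let $R_0=\emptyset$ and $R_{i+1}=R_i^+$ for $0\le i\le2K$. All these sets have size at most $C\Lambda$. Apply Lemma~\ref{few} to $R_i$, for $Q$ and for $Q'$, to obtain $A_{v,i},e_{v,i}$ and $A'_{v,i},e'_{v,i}$.

Fix $v$ and a point $a$ attaining $t_v$. Since $|S_v|\le2K$, one of the $2K+1$ disjoint sets $R_{i+1}\setminus R_i$ misses $S_v$. For this $i$, by (\ref{likely}), $x$ agrees with $a$ on $A_{v,i}\cup A'_{v,i}\cup(S_v\setminus R_i)$ with $P$-probability at least $2K\beta$. On this event, $t_v\le\|q_v(x)-q'_v(x)\|_1+e_{v,i}+e'_{v,i}$. Hence
\[
t_v^2\le C\,\E_P\|q_v-q'_v\|_1^2+3\sum_{i=0}^{2K}\big(e_{v,i}^2+(e'_{v,i})^2\big).
\]
Sum over $v$ and use (\ref{average}).
\end{proof}

\subsection{Expansion in Residuals}

The order $\sigma$ depends on $G'$, which will be the unknown optimal topology. We now pass to functions that can be computed from $Q$ alone.

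\begin{definition}\rm
For $j\in V$ and $y\in\Sigma^{B_j}$, the \emph{residual} $r_{j,y}$ of $Q$ is
\[
r_{j,y}(x)=\one[x_{\pi(j)}=y_{\pi(j)}]\,\big(\one[x_j=y_j]-Q(y_j\mid y_{\pi(j)})\big).
\]
A \emph{feature} is a product $\prod_{j\in J}r_{j,y^j}$ with $1\le|J|\le4K+1$, together with a distinguished element of $J$, its \emph{owner}. Let $\Phi(x)=(\Phi_i(x))_i$ be the vector of all $n^{O(k)}$ features. For a coefficient vector $c$, put
\[
\|c\|_*^2=\sum_{j\in V}\Big(\sum_{i\text{ owned by }j}|c_i|\Big)^2 .
\]
\end{definition}

\begin{lemma}\label{expand}
For each $v$, let $\psi_v$ be a function of $x_v$ and $x_{S_v}$ with $|\psi_v|\le1$ and $\E_Q[\psi_v\mid x_{<v}]=0$. Then, for any reals $s_v$, we can write $\sum_vs_v\psi_v=c\cdot\Phi$ with $\|c\|_*^2\le C\sum_vs_v^2$.
\end{lemma}

\begin{proof}
We expand one function $\psi=\psi_v$ in products of residuals, bound the coefficients in two ways, and then choose owners. Write $\dist_G$ and $\dist_\sigma$ for directed distances in $G$ and $G^\sigma$. Let $\rho<1$ be valid in Lemma~\ref{decay} for both graphs.

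\smallskip\noindent\emph{Expansion.}
Let $M$ be the closure of $S_v\cup\{v\}$ under lowest common ancestors in $T$, so that $|M|\le4K+1$. For $m\in M$, let $m^-$ be its nearest proper ancestor in $M$. Let $\seg(m)$ be the path of $T$ from $m^-$ to $m$, without $m^-$. For the top element of $M$ we take the whole path from the root and set $B_{m^-}=\emptyset$. These segments are disjoint because $M$ is closed. Let $W=\bigcup_{m\in M}B_m$. For $z\in\Sigma^W$, let $z^m$ stand for the event $x_{B_m}=z_{B_m}$. Likewise $y\in\Sigma^{B_j}$ stands for the event $x_{B_j}=y$.

Under $Q$, the vectors $x_{B_j}$ form a Markov chain indexed by $T$. For $j\in\seg(m)$ put
\[\kappa(j,y,z)=Q(z^m\mid y)-Q(z^m\mid y_{\pi(j)}).\]
This has mean zero when $y_j$ is drawn from $Q(\cdot\mid y_{\pi(j)})$. Hence $\sum_y\kappa(j,y,z)r_{j,y}(x)=Q(z^m\mid x_{B_j})-Q(z^m\mid x_{\pi(j)})$. For $j$ other than the root, the last term equals $Q(z^m\mid x_{B_{p(j)}})$. Summing along the segment gives
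\[
\one[z^m]=Q(z^m\mid x_{B_{m^-}})+\sum_{j\in\seg(m)}\sum_y\kappa(j,y,z)\,r_{j,y}(x).
\]
Write $y\sim z$ if $y$ and $z$ agree on $B_j\cap B_{m^-}$, a subset of $\pi(j)$. On the event $z^{m^-}$, the terms with $y\not\sim z$ vanish. Substituting in $\prod_m\one[z^m]$, from the leaves of $M$ upwards, we obtain
\[
\one[x_W=z]=\prod_{m\in M}\Big(Q(z^m\mid z^{m^-})+\sum_{j\in\seg(m)}\sum_{y\sim z}\kappa(j,y,z)\,r_{j,y}(x)\Big).
\]
Multiply by $\psi(z)$ and sum over $z$. The constant term is $\E_Q\psi=0$. Every other term has the form $c(J,y)\prod_{j\in J}r_{j,y^j}$, where $J$ has one vertex $j_m\in\seg(m)$ for each $m$ in a nonempty set $M'\subseteq M$, and
\begin{equation}\label{coef}
c(J,y)=\sum_z\psi(z)\prod_{m\in M\setminus M'}Q(z^m\mid z^{m^-})\prod_{m\in M'}\one[y^{j_m}\sim z]\,\kappa(j_m,y^{j_m},z).
\end{equation}

\smallskip\noindent\emph{First bound.}
Let $\mu(j)=\sum_{w\in W}\rho^{\dist_G(j,w)}$. Lemma~\ref{decay}, applied in $G$ to the initial segment ending at $j$, gives $|\kappa(j,y,z)|\le C\mu(j)$. With Lemma~\ref{count}, we get
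\begin{equation}\label{first}
|c(J,y)|\le C\prod_{j\in J}\mu(j),\qquad\sum_{j\in V}\sqrt{\mu(j)}\le C.
\end{equation}

\smallskip\noindent\emph{Second bound.}
Let $d(w)=\dist_\sigma(v,w)$, and let $d_J$ be the minimum of $d$ on $\bigcup_{j\in J}B_j$. We claim that
\begin{equation}\label{second}
|c(J,y)|\le C\rho^{d_J/2}.
\end{equation}

We first note that if $ww'$ is an edge of $G$, $d(w)<\infty$ and $w'\notin S_v$, then
\begin{equation}\label{lip}
d(w')\le d(w)+1 .
\end{equation}
Indeed, $w\in U_v$ and $w'\notin\partial_v$, so $w'\in U_v$. Thus $G^\sigma$ has an undirected path of length at most $d(w)+1$ from $v$ to $w'$ with no vertex before $v$. On a shortest such path no vertex is later than both its neighbors, since these would be adjacent. The path starts with a forward step, so it is directed.

The term $Q(z^m\mid y_{\pi(j)})$ in $\kappa$ is an average of the terms $Q(z^m\mid y)$ over $y_j$, with weights independent of $z$. It therefore suffices to bound (\ref{coef}) with each $\kappa$ replaced by $Q(z^m\mid y^{j_m})$. The set $M\cup J$ is closed under lowest common ancestors. By the Markov property, the modified sum equals $\E_Q[\psi g]$, where
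\[
g(x)=\prod_{m\in M'}\frac{\one[x_{B_{j_m}}=y^{j_m}]}{g_m(x)} .
\]
Here $g_m(x)\ge\gamma^{2k+2}$ is the conditional probability, given $x_{B_{m^-}}$, that the variables in $B_{j_m}\setminus B_{m^-}$ take the values specified by $y^{j_m}$.

Call $u$ \emph{near} if $d(u)<d_J/2$. The numerators of $g$ involve no near variable. Let $u\in B_{m^-}$ be near. Consider a directed path in $G$ from $u$ to $B_{j_m}\setminus B_{m^-}$ whose other vertices are created after $m^-$. By (T), those vertices lie in $\seg(m)$, which meets $S_v$ at most in $m$. If the path contains $m$, then $m=j_m$ is its last vertex and the preceding vertex lies in $B_{j_m}$. In every case an initial part of the path joins $u$ to $B_{j_m}$ and avoids $S_v$. By (\ref{lip}), its length is at least $d_J/2$. Lemma~\ref{decay}, applied in $G$ to the initial segment ending at $m^-$, now shows that changing $x_u$ changes $g_m$ by at most $C\rho^{d_J/2}$.

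Thus $g$ is uniformly within $C\rho^{d_J/2}$ of the function $\tilde g$ obtained by fixing all near variables. This function is bounded by $C$ and depends on at most $C$ variables. Since $\E_Q[\psi\mid x_{<v}]=0$,
\[
\E_Q[\psi\tilde g]=\E_Q\Big[\psi\,\big(\E_Q[\tilde g\mid x_{<v},x_v]-\E_Q[\tilde g\mid x_{<v}]\big)\Big].
\]
By Lemma~\ref{decay} in $G^\sigma$, the inner difference is at most $C\rho^{d_J/2}$ in absolute value. This proves (\ref{second}).

\smallskip\noindent\emph{Owners.}
Give each term an owner $j\in J$ such that $B_j$ attains $d_J$. Let $a_{vj}$ be the sum of the absolute coefficients of the terms of $\psi_v$ owned by $j$. The geometric mean of (\ref{first}) and (\ref{second}), summed over these terms, gives
\[
a_{vj}\le C\sqrt{\mu(j)}\sum_{w\in B_j}\rho^{\dist_\sigma(v,w)/4},
\]
where $\mu$ depends on $v$ and is at most $C$. So $\sum_ja_{vj}\le C$ by (\ref{first}), and $\sum_va_{vj}\le C$ by Lemma~\ref{count} in $G^\sigma$. By Cauchy--Schwarz,
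\[
\|c\|_*^2\le\sum_j\Big(\sum_v|s_v|a_{vj}\Big)^2\le C\sum_j\sum_vs_v^2a_{vj}\le C\sum_vs_v^2.\qedhere
\]
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{decomp}
There are a vector $c$ and a function $\theta$ such that, for all $x$,
\[
\log\frac{Q'(x)}{Q(x)}=c\cdot\Phi(x)+\theta(x),\qquad\|c\|_*^2\le C\Lambda,\qquad|\theta(x)|\le C\Lambda .
\]
\end{theorem}

\begin{proof}
The left side is $\sum_vZ_v$, where $Z_v=\log\big(Q'(x_v\mid x_{<v})/Q(x_v\mid x_{<v})\big)$. By (\ref{reorder}), $|Z_v|\le t_v/\gamma_1$. Put $\theta_v=\E_Q[Z_v\mid x_{<v}]=-D(q_v\|q'_v)$. Relative entropy is at most $\chi^2$-divergence, so $|\theta_v|\le t_v^2/\gamma_1$. Let $\theta=\sum_v\theta_v$. Apply Lemma~\ref{expand} to $\sum_v(Z_v-\theta_v)$ with $s_v=2t_v/\gamma_1$, and use Lemma~\ref{max}.
\end{proof}

\section{Efficient Computation with Corrupted Data}

Let $\eta>0$, let $\delta\in(0,1/2)$ be the failure probability, and put
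\[\ell=\lceil\log(1/\eta)\rceil,\qquad\xi=n\sqrt{\log(n/\delta)/N},\qquad C_0=16\cdot4^{4K+1}.\]

\subsection{Quadratic Tests}

\begin{definition}\rm
Let $Q$ be a Markov $k$-tree. For a matrix $\Gamma$ indexed by its features, let $\|\Gamma\|_1$ be the sum of the absolute entries, and let $\Gamma_{jj}$ be the block of features owned by $j$. Define
\[
\cK=\Big\{\Gamma\succeq0:\ \sum_j\|\Gamma_{jj}\|_1\le1,\ \|\Gamma\|_1\le n\Big\}.
\]
A \emph{test} for $Q$ is a function $\tau(x)=\Phi(x)^\top\Gamma\,\Phi(x)$ with $\Gamma\in\cK$.
\end{definition}

Tests take values in $[0,n]$. If $\|c\|_*\le1$, then $cc^\top\in\cK$, so $(c\cdot\Phi)^2$ is a test.

\begin{lemma}\label{tests}
Let $\tau$ be a test for $Q$, and let $L=D(P\|Q)$. Then $\E_Qe^{\tau/C_0}\le2$. Consequently $\E_Q\tau\le C_0$,
\[
|\E_P\tau-\E_Q\tau|\le C(L+\sqrt L),\qquad\text{and}\qquad\E_P(\tau-C_0\ell)_+\le C_0(L+2\eta).
\]
\end{lemma}

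\begin{proof}
Write $\Gamma$ as the Gram matrix of vectors $u_i$, so that $\tau=\|\sum_i\Phi_iu_i\|_2^2$. Draw independent symbols $Y_{j,a}\sim Q(x_j=\cdot\mid x_{\pi(j)}=a)$, and set $x_j=Y_{j,x_{\pi(j)}}$ in the creation order. Then $x\sim Q$. Put
\[\zeta_{j,y}=\one[Y_{j,y_{\pi(j)}}=y_j]-Q(y_j\mid y_{\pi(j)}).\]
Conditioning on $x$ fixes one entry of each table $Y_j$ and leaves the laws of the others unchanged. So the tables remain independent, and $\E[\zeta_{j,y}\mid x]=r_{j,y}(x)$. Let $\Psi_i$ be the feature $\Phi_i$ with each $r$ replaced by $\zeta$. Then $\E[\Psi_i\mid x]=\Phi_i(x)$.

We now decouple, in the manner of \cite{PG}. Let $A$ be an independent uniform subset of $V$, and let $J_i$ be the vertex set of feature $i$. For $j\in A$ put
\[F_j=\sum_{i\text{ owned by }j,\ J_i\cap A=\{j\}}2^{|J_i|}\Psi_iu_i .\]
Then $\sum_i\Phi_iu_i=\E[\sum_{j\in A}F_j\mid x]$. Given $A$ and the tables outside $A$, the $F_j$ are independent and centered. Also $\|F_j\|_2^2\le4^{4K+1}\|\Gamma_{jj}\|_1$, so $\sum_j\|F_j\|_2^2\le C_0/16$.

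Let $\varepsilon_j$ be independent random signs and $g$ a standard Gaussian vector. Jensen's inequality and symmetrization give
\begin{align*}
\E_Qe^{\tau/C_0}
&\le\E\exp\Big(\frac4{C_0}\Big\|\sum_j\varepsilon_jF_j\Big\|_2^2\Big)
=\E\exp\Big(\sqrt{8/C_0}\,\sum_j\varepsilon_j\langle g,F_j\rangle\Big)\\
&\le\E\exp\Big(\frac4{C_0}\sum_j\langle g,F_j\rangle^2\Big)
=\E\det\Big(\mathrm{Id}-\frac8{C_0}\sum_jF_jF_j^\top\Big)^{-1/2}\le\sqrt2 .
\end{align*}
The last step holds because the subtracted matrix is positive semidefinite with trace at most $1/2$.

Expanding the exponential now gives $\log\E_Qe^{\pm s(\tau-\E_Q\tau)}\le Cs^2$ for $0<s\le1/(2C_0)$. By (\ref{DV}), $|\E_P\tau-\E_Q\tau|\le L/s+Cs$, and we optimize over $s$. For the last claim apply (\ref{DV}) to $f=(\tau/C_0-\ell)_+$, for which $\E_Qe^f\le1+2\eta$.
\end{proof}

\subsection{Efficient Learning of Near-Optimal Markov $k$-Trees}

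Let $x^1,\dots,x^N$ be the corrupted sample and let $b=\lfloor\eta N\rfloor$. For a set $I$ of indices, let $P_I$ be the empirical distribution of $(x^t)_{t\in I}$. A \emph{run} starts with $I=\{1,\dots,N\}$ and performs $4b+1$ rounds of the following steps.
\begin{enumerate}
\item Find $G\in\cG$ minimizing $D(P_I\|(P_I)_G)$, and put $Q=(P_I)_G$.
\item Find a test $\tau$ for $Q$ such that $\lambda=\E_{P_I}\tau-\E_Q\tau$ is within $1/N$ of its maximum. Record the pair $(Q,\lambda)$.
\item Unless this is the last round, delete one index $t\in I$, chosen with probability proportional to its \emph{score} $(\tau(x^t)-C_0\ell)_+$. If all scores vanish, delete any index.
\end{enumerate}
The algorithm makes $\lceil\log_2(2/\delta)\rceil$ independent runs and outputs the recorded model with the least $\lambda$. It needs neither $\alpha$ nor $\OPT$. If $b=0$, it amounts to a single execution of step 1.

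Step 2 maximizes a linear function over $\cK$. Its coefficients $\E_Q\Phi_i\Phi_{i'}$ are expectations of products of functions on the sets $B_j$, so they are computed by message passing on $T$. The set $\cK$ is convex and bounded, has a polynomial-time separation oracle, and contains a ball of inverse polynomial radius around a small multiple of the identity. The ellipsoid method \cite{GLS} therefore performs step 2 in time $(n^kN)^{O(1)}$.

For the analysis, assume that $P$ is $(\nu,\alpha)$-nondegenerate, $\eta\le1/C$ and $N\ge C\log(n/\delta)$. Let $\hat P$ be the empirical distribution before corruption, and put $\gamma=\alpha/2$.

\begin{lemma}\label{sample}
With probability at least $1-\delta/2$, the following hold.
\begin{enumerate}
\item[(a)] For all $\gamma$-balanced Markov $k$-trees $Q$ and all tests $\tau$ for $Q$, the means of each of $\log Q$, $\tau$ and $(\tau-C_0\ell)_+$ under $\hat P$ and $P$ differ by at most $C\xi$.
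\item[(b)] In every round, $P_I$ is within total variation distance $5\eta$ of $\hat P$, and $Q$ is $\gamma$-balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the convex hull of the $\pm1$-valued functions of at most $2(4K+1)(k+1)$ variables. It contains every $[-1,1]$-valued function of that many variables. There are at most $n^C$ generators, so $\mathcal F$ has Rademacher average at most $C\sqrt{(\log n)/N}$. By the contraction principle, so does $\{f_+:f\in\mathcal F\}$. Symmetrization and the bounded differences inequality \cite{BLM} show that, with probability at least $1-\delta/2$, empirical and true means differ by at most $C\xi/n$ on both classes.

The functions $\log Q$ and $\tau$ lie in $Cn\mathcal F$. So does $\tau-C_0\ell$, unless $C_0\ell>n$, in which case its positive part vanishes. This proves (a).

The set $I$ always contains at least $(1-5\eta)N$ uncorrupted indices, which gives the distance bound. So every assignment to at most $k+1$ variables has $P_I$-probability at least $\alpha-5\eta-C\xi/n\ge\gamma$. This proves (b).
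\end{proof}

From now on we assume that the event of Lemma~\ref{sample} holds. Put
\[\cE(t)=t+\sqrt t+\eta\ell+\xi .\]
Consider any round, and let $L=D(P\|Q)\ge\OPT$. By Lemmas~\ref{tests} and~\ref{sample}, every test $\tau$ for $Q$ satisfies
\begin{equation}\label{clean}
|\E_{\hat P}\tau-\E_Q\tau|\le C\cE(L),\qquad\E_{\hat P}(\tau-C_0\ell)_+\le C\cE(L).
\end{equation}

\begin{lemma}\label{accurate}
In every round, $L-\OPT\le C\sqrt{\eta L\,\min\{\lambda_++\cE(L),\ \eta n\}}+C\xi$.
\end{lemma}

\begin{proof}
Let $Q^*=P_{G^*}$ attain $\OPT$. It is $\gamma$-balanced because $\nu\ge k+1$. Put $Z=\log(Q^*/Q)$. Step 1 maximizes the likelihood of $P_I$ over all models on graphs of $\cG$, so $\E_{P_I}Z\le0$. Therefore
\[L-\OPT=\E_PZ\le\E_{\hat P}Z-\E_{P_I}Z+C\xi .\]
Write $\hat P-P_I=\omega_+-\omega_-$ in positive and negative parts. Then $\omega_+\le\hat P$, and both parts have mass at most $5\eta$.

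By Theorem~\ref{decomp} with $\Lambda\le2L$, we have $Z=sf+\theta$, where $0\le s\le C\sqrt L$, $f^2$ is a test and $|\theta|\le CL$. The function $\theta$ contributes at most $C\eta L$. This is within the claimed bound, since $L\le\cE(L)$ and $L\le n\log(1/\gamma)$. For $f$, (\ref{clean}) gives
\begin{align*}
\int f^2\,d\omega_+&\le5\eta C_0\ell+\E_{\hat P}(f^2-C_0\ell)_+\le C\cE(L),\\
\int f^2\,d\omega_-&=(\E_{P_I}f^2-\E_Qf^2)+(\E_Qf^2-\E_{\hat P}f^2)+\int f^2\,d\omega_+\le\lambda+C\cE(L).
\end{align*}
Here we used step 2 and $1/N\le\xi$. Both integrals are also at most $5\eta n$, because $f^2\le n$. Finally, $(\int f\,d\omega_\pm)^2\le5\eta\int f^2\,d\omega_\pm$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{progress}
There is a constant $C_1$ such that, with probability at least $1/2$, a run contains a round with $\lambda\le C_1\cE(L)$.
\end{lemma}

\begin{proof}
Call a round \emph{large} if $\lambda>C_1\cE(L)$. Consider a large round. Let $Ns_{\rm good}$ and $Ns_{\rm bad}$ be the total scores of the uncorrupted and the corrupted indices in $I$. By (\ref{clean}), $s_{\rm good}\le C\cE(L)$ and
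\[
(1-4\eta)(\lambda+\E_Q\tau)\le\frac1N\sum_{t\in I}\tau(x^t)\le\E_{\hat P}\tau+\eta C_0\ell+s_{\rm bad}\le\E_Q\tau+C\cE(L)+s_{\rm bad}.
\]
As $\E_Q\tau\le C_0$, we get $s_{\rm bad}\ge\lambda/2-C\cE(L)$. For $C_1$ large enough, $s_{\rm bad}>s_{\rm good}$.

If $b=0$ this is impossible, so the only round is not large. If $b\ge1$, each large round among the first $4b$ deletes a corrupted index with conditional probability at least $1/2$. At most $b$ corrupted indices can be deleted. Taking expectations gives $b\ge2b\Pr[\text{all rounds are large}]$.
\end{proof}

These lemmas yield the second main result. Define
\[\varphi(t)=\sqrt{\eta t\,\min\{t+\sqrt t+\eta\ell,\ \eta n\}} .\]

\begin{theorem}\label{main}
Let $\cG$ be the family of backbone $k$-trees and $\nu=\max\{k+1,2k-2\}$, or let $\cG$ be any tractable family of $k$-trees and $\nu=2k$. For every $\alpha>0$ there is $C=C(k,|\Sigma|,\alpha)$ with the following property. Let $P$ be $(\nu,\alpha)$-nondegenerate and $0<\eta\le1/C$. Given an $\eta$-corrupted sample of size $N\ge C\log(n/\delta)$, the algorithm runs in time polynomial in $n^k$, $N$ and $\log(1/\delta)$. With probability at least $1-\delta$, it outputs a model $Q$ on a graph of $\cG$ with
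\[
D(P\|Q)\le\OPT+C\,\varphi(\OPT+\eta^2\ell)+Cn\sqrt{\frac{\log(n/\delta)}N}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{accurate} and the inequality of arithmetic and geometric means, every round satisfies $L\le\OPT+L/4+C\eta(\lambda_++\cE(L))+C\xi$. For small $\eta$ we have $C\eta\cE(L)\le L/4+C'(\eta^2\ell+\xi)$. With $t_0=\OPT+\eta^2\ell$ and $t_1=t_0+\xi$, this gives
\begin{equation}\label{rough}
L\le C(t_1+\eta\lambda_+).
\end{equation}

By Lemmas~\ref{sample} and~\ref{progress}, with probability at least $1-\delta$ some round has $\lambda^\circ\le C_1\cE(L^\circ)$. In that round the term $\eta\lambda^\circ_+$ in (\ref{rough}) is absorbed in the same way. Thus $L^\circ\le Ct_1$ and $\lambda^\circ\le C\cE(t_1)$.

The output has $\lambda\le\lambda^\circ$. Since $t_1\geq\eta^2\ell$, we have $\eta\cE(t_1)\le4t_1$, so (\ref{rough}) gives $L\le Ct_1$ for the output as well. Lemma~\ref{accurate} now yields $L-\OPT\le C\varphi(t_1)+C\xi$.

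Finally, $\varphi$ is increasing, $\varphi(2t)\le2\varphi(t)$, and $\varphi(t)\le\sqrt3\,t$ for $t\ge\eta^2\ell$. So $\varphi(t_1)\le2\varphi(t_0)$ if $\xi\le t_0$, and $\varphi(t_1)\le C\xi$ otherwise.
\end{proof}

\begin{corollary}\label{cor}
Under the same hypotheses, the output satisfies
\begin{enumerate}
\item[(a)] $D(P\|Q)\le\OPT+C\min\{\sqrt\eta\,\Lambda,\ \eta\sqrt{n\Lambda}\}+C\xi$ for every $\Lambda\ge\max\{\OPT,1\}$;
\item[(b)] $D(P\|Q)\le(1+C\sqrt\eta)\,\OPT+C\sqrt\eta+C\xi$;
\item[(c)] $D(P\|Q)\le C\,\OPT+C\eta^2\log(1/\eta)+C\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use $t_0\le2\Lambda$ and the fact that $t+\sqrt t+\eta\ell\le3t$ for $t\ge1$. For (b), take $\Lambda=\OPT+1$. For (c), use $\varphi(t_0)\le\sqrt3\,t_0$.
\end{proof}

The sampling term is at most $\varepsilon$ once $N\ge Cn^2\varepsilon^{-2}\log(n/\delta)$, so the exponent of $n$ in the sample size does not depend on $k$.

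\subsection{Optimality of the Guarantee}

In this subsection, $\Sigma=\{\pm1\}$, $\chi_S=\prod_{v\in S}x_v$ and $0<\eta<1$. An \emph{estimator} is any randomized map from samples of any fixed size to models on graphs of $\cG$. Its running time is unrestricted.

Both bounds use the same adversary. Put $\eta'=\eta/16$, and suppose that $P_i=(1-\eta')R+\eta'R_i$ for $i=1,2$. The adversary redraws from $R$ every point that came from $R_i$. By Markov's inequality, this is within its budget with probability at least $15/16$. Suppose that every possible output is bad for at least one of $P_1,P_2$. On a sample from $R$, the output is then bad for a fixed one of them with probability at least $1/2$. Hence the estimator fails on that $P_i$ with probability at least $7/16$.

\begin{theorem}\label{lower}
Let $k\ge2$ and let $\cG$ be the family of backbone $k$-trees. There is $c_k>0$ such that the following holds for all $n\ge k+2$ and $1\le\Lambda\le n$. For every estimator there are an adversary and a $(\nu,8^{-\nu})$-nondegenerate $P$ with $\OPT\le\Lambda$ such that, with probability at least $7/16$,
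\[D(P\|Q)-\OPT\ge c_k\min\{\sqrt\eta\,\Lambda,\ \eta\sqrt{n\Lambda}\}.\]
\end{theorem}

\begin{proof}
Take $m=\min\{\lfloor n/(k+2)\rfloor,\lceil\Lambda/\eta\rceil\}$ disjoint blocks of $k+2$ consecutive variables. Let $A_i$ be block $i$ without its first vertex, and $A'_i$ the block without its second vertex. A backbone $k$-tree cannot have both as cliques, since with the backbone they would form a $(k+2)$-clique. The $k$th-order Markov chain has all $A_i$ as cliques. The backbone together with all cliques $A'_i$ has tree width $k$, so it also extends to a backbone $k$-tree.

Let $R_{a,a'}$ have density $\prod_i(1+a\chi_{A_i}+a'\chi_{A'_i})$ with respect to the uniform distribution $U$. Put $a=\frac14\min\{1,\sqrt{\Lambda/m}\}$ and
\[R=R_{a,a},\qquad R_1=R_{a+1/4,\,a},\qquad R_2=R_{a,\,a+1/4}.\]
Every factor of these densities is at least $1/4$, which gives nondegeneracy. Convexity and the $\chi^2$ bound in each block give
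\[\OPT\le D(P_i\|U)\le2ma^2+m\eta'\le\Lambda .\]

Under $P_1$, all marginals on at most $k+1$ variables are uniform, except that $\E\chi_{A_i}=a+\eta'/4$ and $\E\chi_{A'_i}=a$. Let $g(s)$ be the divergence of a sign with mean $s$ from a uniform sign, so that $g'(s)=\operatorname{artanh}s\ge s$ for $s\geq0$. By Theorem~\ref{source}, $D(P_1\|(P_1)_G)$ equals $D(P_1\|U)$ minus the sum of $g(\E\chi_S)$ over the $(k+1)$-cliques $S$ of $G$.

If at most half of the $A_i$ are cliques of $G$, then every model on $G$ has excess loss for $P_1$ at least
\[\frac m2\big(g(a+\eta'/4)-g(a)\big)\ge\frac{ma\eta'}8 .\]
Otherwise at most half of the $A'_i$ are cliques, and the same bound holds for $P_2$. Up to factors depending on $k$, we have $m\asymp\min\{n,\Lambda/\eta\}\ge\Lambda$ and hence $ma\asymp\sqrt{m\Lambda}$. This gives the claim.
\end{proof}

Thus Corollary~\ref{cor}(a) has the optimal dependence on $\eta$, $n$ and $\Lambda$, apart from the sampling term. Letting $\Lambda$ grow with $n\ge\Lambda/\eta$ shows that the factor $1+O(\sqrt\eta)$ cannot be improved, even at the price of an arbitrary additive constant. We turn to the order of nondegeneracy.

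\begin{proposition}\label{order}
Let $\cG$ be the family of backbone $k$-trees with $h=k-1\ge1$, or the family of all $k$-trees with $h=k$. Let $n>2h$. For every estimator there are an adversary and a $(2h-1,4^{1-2h})$-nondegenerate $P$ with $\OPT\le\log2$ such that, with probability at least $7/16$,
\[D(P\|Q)\ge4^{-k-4}\,\eta\,(n-2h).\]
\end{proposition}

\begin{proof}
Fix disjoint $h$-sets $A_1,A_2$. Choose $\chi_{A_1\cup A_2}=-1$ with probability $\eta'$ and $+1$ otherwise, and let $x_{A_1\cup A_2}$ be uniform subject to this choice. Under $P_i$, the other variables are then independent with mean $\chi_{A_i}/2$. The two distributions agree given $\chi_{A_1\cup A_2}=1$, so they have the required mixture form. Any $2h-1$ variables of $A_1\cup A_2$ are uniform, which gives nondegeneracy.

Making $x_{A_1\cup A_2}$ fully uniform in $P_i$ gives a distribution with loss at most $\log2$. For $h=k$, it is a model on the $k$-tree that joins the clique $A_i$ to all other vertices. For $h=k-1$, add the path through those other vertices in increasing order to obtain a backbone $k$-tree. So $\OPT\le\log2$.

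Let $Q$ be any Markov $k$-tree. We may assume it is positive, since otherwise both losses are infinite. Condition on a value of $x_{A_1\cup A_2}$ with $\chi_{A_1\cup A_2}=-1$. The conditioned $Q$ is Markov with respect to an induced subgraph of a $k$-tree, so it is a model with at most $k$ parents per vertex. For each remaining vertex, the all-one parent assignment has probability at least $4^{-k}$ under both conditioned $P_i$. Let $p$ be the probability that this model gives to $+1$ at that assignment. By Pinsker's inequality, the two local divergences sum to at least $2(p-\frac14)^2+2(p-\frac34)^2\ge\frac14$. The chain rule gives
\[D(P_1\|Q)+D(P_2\|Q)\ge\eta'(n-2h)\,4^{-k-1},\]
so one of the two losses is at least the stated bound.
\end{proof}

\section{Concluding Remarks}

The polynomial-time learning theorem for Markov backbone $k$-trees survives adversarial corruption of a small constant fraction of the data, with no assumption that the system is close to a Markov $k$-tree. For $\OPT\ge1$, the algorithm attains the best possible order of excess loss. Nondegeneracy of order $2k-2$ is exactly what is needed for backbone $k$-trees with $k\ge3$. Tractability was used only for the running time, so the order $2k$ is likewise exact for the family of all $k$-trees.

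Some questions remain. At $\OPT=0$, Corollary~\ref{cor}(c) gives total variation error $O(\eta\sqrt{\log(1/\eta)})$, which matches the statistical query lower bound for product distributions \cite{DKS}. We have not determined the optimal excess loss for $0<\OPT<1$, nor whether order $2$ suffices for backbone $2$-trees. Finally, our constants are very large, and step 2 takes time $n^{O(k)}$ with an exponent well above $k+1$. A practical algorithm would need a much smaller set of features.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{common}]
Let $s=k+1$. For each of the two graphs take a tree decomposition with bags of size at most $s$. By duplicating nodes, we may assume that the tree has maximum degree at most $3$ and that every vertex has its own \emph{home} node, whose bag contains it. The \emph{adhesion} of a tree edge is the intersection of its two bags.

We maintain a set $A\subseteq V$ and, in each tree, a set of \emph{cut} edges. Deleting these splits the tree into \emph{pieces}. The \emph{degree} of a piece is the number of incident cut edges. Its \emph{population} is the number of vertices of $A$ whose home lies in it. Its \emph{load} is $10s$ times its degree, plus its population. We keep two invariants: the adhesions of all cut edges lie in $A$, and all loads are at most $40s$. Initially $A=V$ and all edges are cut, so both hold.

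While $A\ne\emptyset$, we either remove a vertex from $A$ or restore a cut edge. If some vertex of $A$ lies in no adhesion of a cut edge of either tree, remove it. Otherwise $|A|\le2sc$, where $c\ge1$ is the larger of the two numbers of cut edges. In that decomposition, the pieces form a tree with $c$ edges. Call a piece \emph{heavy} if its population exceeds $10s$, and \emph{light} otherwise. The number $r$ of heavy pieces satisfies $r<c/5$.

If some light piece has degree $1$, restore its edge. The merged piece has load at most that of the neighboring piece. Otherwise at most $r$ pieces have degree $1$. Then the pieces of degree at least $3$ have total degree at most $3r$, and the other heavy pieces have total degree at most $2r$. Since $5r<c$, some cut edge joins two light pieces of degree $2$. Restore it. The merged piece has load at most $20s+20s$.

The process ends with $A=\emptyset$. Let $\sigma$ be the reverse of the order of removal. Just after $v$ is removed, $A$ is the set of vertices before $v$, and $U_v$ is a component of $G-A$. By the first invariant, all bags meeting $U_v$ lie in one piece. A vertex of $\partial_v$ occurs in one of these bags. Either its home is in the piece, or it lies in the adhesion of an incident cut edge. So $|\partial_v|$ is at most the load of the piece, and hence at most $40s$. The same argument applies to $G'$.
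\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{source}]
For a model $Q$ on $G$, we have $D(P\|Q)=-H(x)-\sum_v\E_P\log Q(x_v\mid x_{\pi(v)})$. By Gibbs' inequality, each term of the sum is optimized by the conditional law of $P$. This proves the first statement.

The dynamic program follows \cite{Ding}. Let $S$ be a $k$-set, and let $U$ be a union of components of the backbone with $S$ deleted. There are $O(n^k)$ such pairs. Let $F(S,U)$ be the minimum of $\sum_{v\in U}H(x_v\mid x_{\pi(v)})$ over $k$-trees on $S\cup U$ that are created starting from $S$ and contain all backbone edges meeting $U$. Then $F(S,\emptyset)=0$, and otherwise
\[F(S,U)=\min\Big\{H(x_v\mid x_S)+\sum_{S'}F(S',U_{S'})\Big\}.\]
The minimum is over $v\in U$ and over assignments of the backbone components of $U\setminus\{v\}$ to $k$-subsets $S'$ of $S\cup\{v\}$. A component may be assigned to $S'$ only if $S'$ contains its backbone neighbors. The set $U_{S'}$ is the union of the components assigned to $S'$.

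Each such choice gives a valid $k$-tree, by gluing along the sets $S'$. Conversely, take a valid $k$-tree, and let $v$ be the first vertex created after $S$. Every later vertex is attached either to a $k$-subset $S'$ of $S\cup\{v\}$, or to a clique containing a vertex created after $v$. By induction, the later vertices split into sets $U_{S'}$ whose members have all parents in $S'\cup U_{S'}$. No edge joins two of these sets, so they arise from an allowed assignment.

We evaluate the states in order of increasing $|U|$, with $O(n)$ choices for each. The optimum is $\min_S\{H(x_S)+F(S,V\setminus S)\}-H(x)$.
\end{proof}

\end{document}
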